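# Optimal Ambiguity Sets for High-Dimensional Covariance Matrices: From Out-of-Sample Guarantees to Nonlinear Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust models hedge against all covariance matrices in a divergence ball around the sample covariance matrix, and they leave the divergence and the radius to the modeler. We determine a statistically optimal ambiguity set when the dimension is proportional to the sample size $n$. We consider Gaussian data whose covariance matrix has an arbitrary unknown, well-conditioned spectrum and a uniformly random eigenbasis, together with quadratic risks of fixed rank. For every $r>0$ we construct an ambiguity set whose worst-case risk bounds the true risk of every data-dependent decision, up to an arbitrarily small tolerance, except with probability $e^{-rn+o(n)}$. We prove that no method with the same guarantee is asymptotically less conservative. The optimal set is centered at the Ledoit–Péché shrinkage estimator and generally does not contain the true covariance matrix. For small $r$, every divergence ball around the sample covariance matrix is strictly suboptimal. For risks that are linear in the inverse covariance matrix, the optimal set is a ball with respect to an explicit deformation of the inverse Stein divergence.

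## 1. Introduction

The risk of a portfolio, a linear predictor or a linear filter is a quadratic form in the covariance matrix $\Sigma_0$ of a random vector $\xi\in\mathbb R^p$. Such decisions are usually computed from the sample covariance matrix $S$ of $n$ observations. If $p$ is comparable to $n$, then an optimizer exploits the errors in $S$, and the risk it reports is too small.

Statistics addresses this problem by shrinking the eigenvalues of $S$. Following Stein [16], Ledoit and Péché [10] identified the asymptotically optimal shrinkage transformation, and Ledoit and Wolf [11, 12] showed how to estimate it. Distributionally robust optimization (DRO) instead reports the worst-case risk over an ambiguity set.

Yue, Rychener, Kuhn and Nguyen [19] connected the two approaches. They showed that
$$\min_{X\succeq0}\ \sup_{\Sigma\in\mathcal B}\ \operatorname{Tr}[X^2]-2\operatorname{Tr}[\Sigma X]\tag{1}$$
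is solved by a shrinkage estimator for a wide range of divergence balls $\mathcal B$ around $S$; see [3] for a later variant. Their theory does not single out a divergence. Their statistical guarantee requires $\mathcal B$ to contain $\Sigma_0$, and it uses a radius of order $p^{3/2}n^{-1/2}$. This leaves open which ambiguity set one should use in high dimensions, and whether robustness can explain the *optimal* shrinkage transformation.

In fixed dimension, the first question was answered by Van Parys, Mohajerin Esfahani and Kuhn [18] and by Sutter, Van Parys and Kuhn [17]. Among all methods whose reported risk is exceeded with probability at most $e^{-rn+o(n)}$, the least conservative one is DRO over a relative entropy ball. Their proofs use a large deviation principle for a statistic of fixed dimension. When $p$ is proportional to $n$, the unknown parameter has dimension of order $n^2$ and cannot even be estimated consistently.

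Our contributions are as follows.

- We construct an ambiguity set that is optimal in the spirit of [17, 18] when $p/n\to c\in(0,1)$. One set serves all decision rules, however they depend on the data. The population spectrum may have any number of clusters and spikes.
- We show that this set is centered at the optimal nonlinear shrinkage estimator, and that problem (1) recovers this estimator. Optimal shrinkage thus follows from asking for the least conservative out-of-sample guarantee.
- We show that divergence balls around $S$ can overstate the optimal certificate by a factor approaching $((1+\sqrt c)/(1-\sqrt c))^2$.
- For linear functions of $\Sigma_0^{-1}$, we obtain the optimal divergence in closed form.

Our optimality criterion and the final change-of-measure step come from [17, 18]. That good ambiguity sets need not be confidence regions is known in fixed dimension from Gupta [8], Lam [9], and Duchi, Glynn and Namkoong [5]. The overlap estimates in [10, 13, 14] describe the typical value of $\Sigma_0$ in the sample eigenbasis, but not exact exponential rates. Our likelihoods are full-rank spherical integrals. Their logarithms were computed to order $n^2$ in [7], while [6] treats the finite-rank case. We need increments of order $n$ at full rank. We obtain them by integrating out a few eigenvalues, a device used in [2] for the largest eigenvalue of a Gaussian matrix.

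**Notation.** The eigenvalues of a symmetric matrix $T$ are $\lambda_1(T)\le\dots\le\lambda_p(T)$, and $\mu_T$ is their empirical distribution. Scalar functions act on $T$ through its eigenvalues. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms and $\mathsf d$ for the bounded Lipschitz distance. Outside of (1), $X$ denotes a matrix of independent standard normal variables. An event holds *with exponentially high probability* (w.e.p.) if its complement has probability at most $e^{-\gamma n}$ for some $\gamma>0$ and all large $n$. The index $n$ is often suppressed.

## 2. Overview of Main Results

A decision is a matrix $W\in\mathbb R^{p\times k}$, where $k$ is fixed. Its risk is
$$R(W,\Sigma)=\operatorname{Tr}[W^\top\Sigma W].$$
By homogeneity we assume $\|W\|_F\le1$. A data-driven method outputs a decision $W_n$ and a *certificate* $u_n$, that is, a claimed upper bound on $R(W_n,\Sigma_0)$. We seek the smallest certificate that fails with probability at most $e^{-rn+o(n)}$.

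**Theorem 1 (Optimal ambiguity set, informal).** *The smallest such certificate is the worst-case risk over an ambiguity set $\mathcal B_r$ that does not depend on the decision. Its elements are obtained as follows.*

1. *Add $k$ fictitious Gaussian observations to the data.*
2. *Apply optimal nonlinear shrinkage to the enlarged data set, and average over the fictitious observations.*
3. *Keep the resulting matrix if an explicit entropy cost of the fictitious observations is at most $r$.*

## 3. Optimal Ambiguity Sets

Section 3.1 states the model, Section 3.2 contains the formal theorem and the structure of its proof, and Section 3.3 derives properties of the optimal set.

### 3.1. Assumptions

**Assumption 1 (Proportional regime).** We have $p<n$ and $p/n\to c\in(0,1)$.

A *spectrum* is a sequence $\Lambda=(\Lambda_n)$ of diagonal $p\times p$ matrices whose entries stay in a compact subset of $(0,\infty)$. Neither $\Lambda$ nor this subset is known.

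**Assumption 2 (Sampling model).** Under $\mathbb P_\Lambda$, we have $\Sigma_0=O\Lambda O^\top$ with $O$ Haar distributed on the orthogonal group. Given $\Sigma_0$, the samples $\xi_1,\dots,\xi_n$ are independent with law $\mathcal N(0,\Sigma_0)$. We set $S=\frac1n\sum_j\xi_j\xi_j^\top$.

**Definition 1 (Reliability).** A sequence $(W_n,u_n)$ of measurable functions of the samples is *$r$-reliable* if, for every spectrum $\Lambda$ and every $\varepsilon>0$,
$$\limsup_{n\to\infty}\frac1n\log\mathbb P_\Lambda\big[R(W_n,\Sigma_0)>u_n+\varepsilon\big]\le-r .$$

The random eigenbasis expresses the usual premise of shrinkage estimation that nothing is known about the eigenvectors. For rotation equivariant methods, Definition 1 is equivalent to the same guarantee at every fixed $\Sigma_0$. The definition also covers other methods, such as portfolio selection with short-sale or cardinality constraints. Unlike the structural results of [19], our results are asymptotic and use normality.

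### 3.2. Construction of the Optimal Ambiguity Set

Let $H$ be a probability measure with compact support in $(0,\infty)$. The Marchenko–Pastur law $\mu=\mu_{H,c}$ is characterized by
$$g(z)=\frac{1-c}{z}+c\int\frac{\mu(ds)}{z-s},\qquad z=\frac1{g(z)}+c\int\frac{\sigma\,H(d\sigma)}{1-\sigma g(z)}\qquad(\operatorname{Im}z>0).\tag{2}$$
It has a continuous density $f_\mu$ with compact support in $(0,\infty)$, and $g$ extends continuously to $\mathbb R\setminus\{0\}$ [15]. By (2), $g$ has no zeros. For all $\lambda>0$, inside or outside the support, define
$$\delta(\lambda)=\frac1{\lambda|g(\lambda)|^2},\qquad V(\lambda)=(1-c)\log\lambda+2c\int\log|\lambda-s|\,\mu(ds).$$
The function $\delta$ is the Ledoit–Péché transformation. The continuous function $V'=2\operatorname{Re}g-(1-c)/\lambda$ is the limit of Stein's transformation for the inverse covariance matrix.

We estimate these functions in the manner of [12]. Choose $\widehat H$ measurably among the distributions on $[\lambda_1(S)/2,\,2\lambda_p(S)]$ so as to minimize $\mathsf d(\mu_{\widehat H,p/n},\mu_S)$ up to an error $1/n$. Let $\widehat\delta$ and $\widehat V$ be the functions associated with $(\widehat H,p/n)$.

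The fictitious observations are the columns of $\sqrt n\,Y$, where $Y\in\mathbb R^{p\times k}$. For a Gaussian law $Q$ of $Y$, let $Z_Q$ be its mean and $C_Q$ its $pk\times pk$ covariance matrix. Let $Q_0$ be the law of $\widehat\delta(S)^{1/2}X/\sqrt n$. The family $\mathcal Q$ consists of $Q_0$ and all Gaussian laws with $0\prec C_Q\preceq n^{-1/3}I$. Put
$$\widehat\Sigma_Q=\mathbb E_Q\big[\widehat\delta(S+YY^\top)\big],\qquad J(Q)=\frac12\mathbb E_Q\big[\operatorname{Tr}\widehat V(S+YY^\top)\big]-\frac1{2n}\log\det C_Q,$$
$$D(Q)=J(Q)-J(Q_0)-\frac12\operatorname{Tr}\big[Z_Q^\top\widehat\Sigma_Q^{-1}Z_Q\big].$$
The ambiguity set and its worst-case risk are
$$\mathcal B_r=\big\{\widehat\Sigma_Q:\ Q\in\mathcal Q,\ D(Q)\le r\big\},\qquad U_r(W)=\sup_{\Sigma\in\mathcal B_r}R(W,\Sigma).$$

To interpret $D$, set $c=0$ formally and ignore the noise in $Y$. Then $\delta(\lambda)=\lambda$ and $V=\log$, and $D(Q)$ is the inverse Stein divergence of $S+Z_QZ_Q^\top$ from $S$. This is the relative entropy of the fixed-dimensional theory.

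**Theorem 1 (Optimal ambiguity set, formal).** *Let Assumptions 1 and 2 hold, and let $r>0$.*

*(i) For every decision rule $W_n$, the pair $(W_n,U_r(W_n))$ is $r$-reliable.*

*(ii) If $(W_n,u_n)$ is any $r$-reliable pair, then for every spectrum $\Lambda$ and every $\varepsilon>0$,*
$$\mathbb P_\Lambda\big[u_n\ge U_r(W_n)-\varepsilon\big]\to1 .$$

Consider minimizing $h(W)+R(W,\Sigma_0)$ over any feasible set, where $h$ is known. By Theorem 1, the DRO problem $\min_W h(W)+U_r(W)$ yields a reliable decision, and asymptotically no reliable method certifies a smaller cost. This is a statistical statement. We do not claim that $U_r$ can be evaluated in polynomial time.

The proof rests on four propositions. Passing to subsequences, we assume from now on that $\mu_\Lambda\to H$. The symbols $\mu,g,\delta,V$ refer to this limit, and $\ell=\int\log\sigma\,H(d\sigma)$.

A *prior* $\nu$ is a sequence of finite mixtures of uniform laws on orbits $\{O\Lambda'O^\top\}$. We require that the entries of all components $\Lambda'$ stay in one compact subset of $(0,\infty)$, and that $\mu_{\Lambda'}\to H$ uniformly. We regard $\Lambda$ as a prior with one component. If $\Sigma_0\sim\nu$, the samples have density $(2\pi)^{-np/2}e^{-nF_\nu(S)/2}$, where
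$$F_\nu(T)=-\frac2n\log\int\det(\Sigma)^{-n/2}e^{-n\operatorname{Tr}[\Sigma^{-1}T]/2}\,\nu(d\Sigma).$$
Set $G_\nu(T)=F_\nu(T)-\operatorname{Tr}V(T)$. We also view $F_\nu$ and $G_\nu$ as symmetric functions of the eigenvalues. With
$$\Delta_T(Y)=\operatorname{Tr}V(T+YY^\top)-\operatorname{Tr}V(T),$$
the posterior $\Pi$ of $\Sigma_0$ satisfies
$$\int e^{-n\operatorname{Tr}[Y^\top\Sigma^{-1}Y]/2}\,\Pi(d\Sigma)=\exp\Big(-\frac n2\big[\Delta_S(Y)+G_\nu(S+YY^\top)-G_\nu(S)\big]\Big).\tag{3}$$

For an integer $K$, let $\mathcal N_K(S)$ be the set of ordered vectors $y\in[1/K,K]^p$ with $\lambda_{i-K}(S)\le y_i\le\lambda_{i+K}(S)$ whenever these indices exist. It contains the spectrum of every perturbation of $S$ of rank at most $K$ with eigenvalues in $[1/K,K]$. Fix a slowly vanishing sequence $\epsilon_n$. Let $\Omega_K$ be the event that the eigenvalues of $S$ lie in $[1/K,K]$ and $\mathsf d(\mu_S,\mu)\le\epsilon_n$.

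The first two propositions show that $V$ governs the worst-case likelihood near $S$.

**Proposition 1 (Likelihood bound).** *For every prior $\nu$ and every $K$, the variable $A_K=\sup_{y\in\mathcal N_K(S)}[G_\Lambda(S)-G_\nu(y)]$ satisfies $\mathbb E_\Lambda[e^{nA_K/2}\mathbf 1_{\Omega_K}]\le e^{o(n)}$. Moreover, $V$ is concave.*

By a diagonal argument, the bound persists if $K=K_n$ tends to infinity slowly enough.

**Proposition 2 (Least favorable prior).** *For every $K$ there is a prior $\nu$ such that, with $\mathbb P_\Lambda$-probability tending to one, $\sup_{y\in\mathcal N_K(S)}G_\nu(y)\le G_\Lambda(S)+o(1)$.*

The other two propositions are deterministic. They convert information about (3) into tail bounds for the risk.

**Definition 2.** A sequence of matrices $T$ is *regular* if its eigenvalues stay in a compact subset of $(0,\infty)$ and $\mu_T\to\mu$. A sequence of finite measures $M$ is *dominated at $T$* if the following hold.

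(a) The matrices $\Sigma$ in the support of $M$ have eigenvalues in a fixed compact subset of $(0,\infty)$. Uniformly over them, $\frac1p\log\det\Sigma\to\ell$ and $\frac1p\operatorname{Tr}[\Sigma f(T)]\to\int f\delta\,d\mu$ for each continuous $f$.

(b) Uniformly over matrices $Y$ with bounded norm and a bounded number of columns,
$$\int e^{-n\operatorname{Tr}[Y^\top\Sigma^{-1}Y]/2}M(d\Sigma)\le e^{-n\Delta_T(Y)/2+o(n)}.$$

We call $M$ *$(j,C)$-exact* if, in addition, equality holds in (b) for all $Y$ with at most $j$ columns and $\|Y\|_F\le C$.

**Proposition 3 (Upper bound).** *Let $M$ be dominated at a regular $S$. For every $\varepsilon>0$ there is $\gamma>0$ such that, for every $r\ge0$ and all large $n$,*
$$M\big[R(W,\Sigma)>U_r(W)+2\varepsilon\big]\le e^{-n(r+\gamma)}.$$

**Proposition 4 (Lower bound).** *Let $S$ be regular and $r>0$. There is a constant $C_0$, independent of $M$, such that every $M$ that is dominated at $S$ and $(2k,C_0)$-exact satisfies*
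$$M\big[R(W,\Sigma)>U_{r'}(W)-\varepsilon\big]\ge e^{-nr'-o(n)}\qquad\text{for all }r'\in[0,r],\ \varepsilon>0 .$$

Here $W$ is an arbitrary sequence of decisions. The constants depend on $S$ and $M$ only through $H$ and the compact sets in Definition 2. Since the sequences are arbitrary, the conclusions hold uniformly over any family on which the hypotheses hold uniformly.

**Proof of Theorem 1.** Call $(S,\Sigma)$ *typical* if the measure $f\mapsto\frac1p\operatorname{Tr}[\Sigma f(S)]$ is within $\mathsf d$-distance $\epsilon_n$ of $\delta\,d\mu$. By (A2) in Appendix A, $(S,\Sigma_0)$ is atypical with probability at most $e^{-n^{3/2}}$ under any given prior, provided that $\epsilon_n$ vanishes slowly enough.

(i) By (A1) and (A2), choose $K_0$ with $\mathbb P_\Lambda[\Omega_{K_0}^c]\le e^{-(r+1)n}$. Let $A=A_{K_n}$ for $\nu=\Lambda$. On $\Omega_{K_0}$, let $M$ be the restriction of $e^{-nA/2}\Pi$ to typical pairs. By (3), $M$ is dominated at $S$. Propositions 3 and 1 give
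$$\mathbb P_\Lambda\big[R(W_n,\Sigma_0)>U_r(W_n)+2\varepsilon\big]\le e^{-(r+1)n}+e^{-n^{3/2}}+e^{-n(r+\gamma)}\,\mathbb E_\Lambda\big[e^{nA/2}\mathbf 1_{\Omega_{K_0}}\big]\le e^{-rn}$$
for all large $n$.

(ii) Keep $K_0$, take the corresponding $C_0$ from Proposition 4, and fix $K\ge 2k+K_0+C_0^2$. Let $\nu$ be the prior of Proposition 2. With $\mathbb P_\Lambda$-probability tending to one, $\Omega_{K_0}$ occurs and
$$G_\nu\le G_\Lambda(S)+o(1)\ \text{ on }\mathcal N_K(S),\qquad G_\nu\ge G_\Lambda(S)-o(1)\ \text{ on }\mathcal N_{K_n}(S).$$
On this event, the density of the samples under $\nu$ is at least $e^{-o(n)}$ times their density under $\Lambda$. By Markov's inequality, we may therefore also assume that the $\nu$-posterior gives mass at most $e^{-n^{5/4}}$ to atypical pairs. Let $M$ be its restriction to typical pairs. The discarded mass is negligible in (3), so $M$ is dominated and $(2k,C_0)$-exact.

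Take $\gamma\le r$ as in Proposition 3, and put $r'=r-\gamma/2$. Then $U_r(W_n)\le U_{r'}(W_n)+3\varepsilon$ for large $n$, since otherwise Proposition 4 at $r$ would contradict Proposition 3 at $r'$. Proposition 4 at $r'$ now gives
$$M\big[R(W_n,\Sigma)>U_r(W_n)-4\varepsilon\big]\ge e^{-nr'-o(n)}.$$
Suppose that $\mathbb P_\Lambda[u_n<U_r(W_n)-5\varepsilon]$ is bounded away from zero along a subsequence. Integrating over these data sets yields
$$\mathbb P_\nu\big[R(W_n,\Sigma_0)>u_n+\varepsilon\big]\ge e^{-nr'-o(n)}.$$
For each such $n$, some component $\Lambda'_n$ of $\nu$ satisfies the same inequality. These components form a spectrum. As $r'<r$, this contradicts reliability. ∎

### 3.3. Properties of the Optimal Ambiguity Set

**Proposition 5 (Emergence of optimal shrinkage).** *Let $\mu_\Lambda\to H$ and $\varepsilon>0$. Each of the following holds with $\mathbb P_\Lambda$-probability tending to one.*

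*(i) For fixed $r$, all $\Sigma\in\mathcal B_r$ satisfy $\frac1p\|\Sigma-\delta(S)\|_F^2\le\varepsilon$. So does the solution of (1) with $\mathcal B=\mathcal B_r$.*

*(ii) If $r>0$ is small enough, then $|U_r(W)-R(W,\delta(S))|\le\varepsilon$ for all decisions $W$.*

*(iii) For fixed $r$, if $H$ is not a point mass, then $\Sigma_0$ lies outside the closed convex hull of $\mathcal B_r$.*

By (i), the estimator defined by (1) has the same asymptotic Frobenius loss as the optimal nonlinear shrinkage estimator of [10, 11].

Assertion (ii) allows a comparison with divergence balls. Any set containing $S$ assigns a worst-case risk of at least $\lambda_p(S)$ to the leading sample eigenvector. For $\lambda\ge\max\operatorname{supp}\mu$ we have $\lambda g(\lambda)>1$, and hence $\delta(\lambda)<\lambda$. For small $r$, every ball around $S$ is therefore strictly suboptimal, whatever its divergence and radius.

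The gap can be large. For the Kullback–Leibler, Fisher–Rao, inverse Stein and symmetrized Stein balls of [19], affine invariance shows that the worst-case risk of a vector $w$ is $\tau\,w^\top Sw$, where $\tau$ depends only on the radius. Let $\Lambda=I$. Reliability for the last sample eigenvector forces $\tau\ge(1-\sqrt c)^{-2}-o(1)$. The certificate for the leading eigenvector is then asymptotically at least $((1+\sqrt c)/(1-\sqrt c))^2$, which is about $34$ for $c=1/2$. The optimal certificate tends to $1$ as $r\downarrow0$.

## 4. The Optimal Divergence for the Inverse Covariance Matrix

Mahalanobis distances and signal-to-noise ratios are linear in $\Sigma_0^{-1}$. For such risks the optimal set has a closed form. Let $\widehat V_*(\theta)=\inf_{\lambda>0}\{\theta\lambda-\widehat V(\lambda)\}$, and define
$$D^\star(\Sigma,S)=\tfrac12\big(\operatorname{Tr}[\Sigma^{-1}S]-\operatorname{Tr}\widehat V(S)-\operatorname{Tr}\widehat V_*(\Sigma^{-1})\big).$$
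This function is non-negative, is convex in $\Sigma^{-1}$, and vanishes at $\Sigma=\widehat V'(S)^{-1}$. For $\widehat V=\log$ it is the inverse Stein divergence.

**Theorem 2 (Optimal divergence).** *Let decisions be symmetric matrices $B$ with rank at most $k$ and $\|B\|=1$, and let the risk be $\operatorname{Tr}[B\Sigma^{-1}]$. Then both assertions of Theorem 1 hold for the ambiguity set $\{\Sigma\succ0:D^\star(\Sigma,S)\le r\}$. The worst case is attained at $\Sigma_s=\widehat V'(S-sB)^{-1}$, where $s>0$ solves the monotone equation $D^\star(\Sigma_s,S)=r$.*

# Appendix

Appendix A collects known facts and two analytic lemmas. Appendix B proves Propositions 1 and 2, and Appendix C proves Propositions 3 and 4. Appendix D contains the remaining proofs.

## A. Preliminaries

**(A1) Extreme eigenvalues.** For every $s$ there is $K$ such that the eigenvalues of $S$ lie in $[1/K,K]$ with probability at least $1-e^{-sn}$ for large $n$. This follows from the standard tail bounds for the extreme singular values of Gaussian matrices; see [4].

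**(A2) Global laws.** For continuous $f$, we have $\frac1p\operatorname{Tr}f(S)\to\int f\,d\mu$ and $\frac1p\operatorname{Tr}[\Sigma_0f(S)]\to\int f\delta\,d\mu$ in probability [10]. Write $S=\Sigma_0^{1/2}XX^\top\Sigma_0^{1/2}/n$. For smooth compactly supported $f$, both traces are $O(1/n)$-Lipschitz in $X$, so fixed deviations have probability at most $e^{-\gamma n^2}$. A diagonal argument gives $\epsilon_n\to0$ such that, except with probability $e^{-n^{3/2}}$, we have $\mathsf d(\mu_S,\mu)\le\epsilon_n$ and $(S,\Sigma_0)$ is typical. Choosing the worst component for each $n$ extends this to priors.

**(A3) Separation.** On $(0,\infty)\setminus\operatorname{supp}\mu$, the function $\omega=1/g$ is positive and increasing, and its values lie outside $\operatorname{supp}H$ [1, 15]. Let $x<x'$ lie in one component of this set, and let $\sigma_1\le\dots\le\sigma_p$ be the entries of $\Lambda$. Then w.e.p., for all $i$,
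$$\sigma_i\le\omega(x)\ \Rightarrow\ \lambda_i(S)\le x',\qquad \sigma_i\ge\omega(x')\ \Rightarrow\ \lambda_i(S)\ge x.\tag{4}$$
If $\Lambda$ has no entries in $(\omega(x),\omega(x'))$, then (4) holds with probability tending to one by the exact separation theorem [1] and the description of the support in [15]. In general, move these entries up to $\omega(x')$ for the first implication and down to $\omega(x)$ for the second. This preserves $H$ and moves the sample eigenvalues monotonically. Each implication needs to be checked for only one deterministic index, and $\lambda_i(S)^{1/2}$ is $O(n^{-1/2})$-Lipschitz in $X$. Applying the above to a slightly shorter interval and using Gaussian concentration gives the exponential bound.

**(A4) Continuity and concentration.** Let $T$ be regular and $f$ continuous. For bounded $Y$ with boundedly many columns, polynomial approximation shows that
$$f(T+YY^\top)\qquad\text{and}\qquad\Delta_T(Y)=\int_0^1\operatorname{Tr}\big[Y^\top V'(T+sYY^\top)Y\big]\,ds$$
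are equicontinuous in $(T,Y)$ for the spectral norm. It also shows that $\|f(T+YY^\top)-f(T)\|_F^2=o(p)$.

Now let $Y$ be Gaussian with bounded $\mathbb E\|Y\|_F^2$ and with covariance norm tending to zero. By Gaussian concentration, real functions of $Y$ that are equicontinuous on bounded sets and grow at most quadratically concentrate around their means. If $Y$ is centered and $w$ is a bounded deterministic vector, then $w^\top T^jY\to0$ in probability for each $j$. Hence $w^\top[f(T+YY^\top)-f(T)]w\to0$ in probability.

**Lemma 1 (Plug-in estimates).** *Let $S$ be regular and $a>0$. Uniformly on $[a,\infty)$, we have $\widehat\delta/\delta\to1$ and $\widehat V'-V'\to0$. On this set, $\widehat\delta(\lambda)/\lambda$ is bounded above and away from zero, and $\lambda^2|\widehat V'(\lambda)-1/\lambda|$ is bounded.*

*Proof.* The diagonal of $\Lambda^{1/2}XX^\top\Lambda^{1/2}/n$ has limiting distribution $H$ and is majorized by the spectrum. Thus $\operatorname{supp}H$ lies in the convex hull of $\operatorname{supp}\mu$. So $H$ is eventually a candidate for $\widehat H$, and the fitted laws converge weakly to $\mu$.

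Consider (2) for a fitted pair, dropping hats. The equation bounds $|g|$ uniformly on $[a,\infty)$. At a real point with $\operatorname{Im}g\ne0$, put $w=\sigma g/(1-\sigma g)$. The imaginary part of (2) gives $c\int|w|^2dH=1$. Differentiating (2) then gives
$$\operatorname{Re}\Big(-\frac{g^2}{g'}\Big)=1-c\operatorname{Re}\int w^2\,dH=2c\int(\operatorname{Im}w)^2\,dH\ge\frac{(\operatorname{Im}g)^2}{C}.$$
Hence $(\operatorname{Im}g)^3$ is uniformly Lipschitz, and the fitted densities are uniformly $\frac13$-Hölder. By the Plemelj–Privalov theorem, the fitted functions $g$ are equicontinuous, so they converge locally uniformly. Their expansions at infinity are uniform because the supports are bounded. ∎

For a finite measure $\rho$ with compact support in $(0,\infty)$, put
$$a_\rho(z)=1+\int\frac{\rho(ds)}{s-z},\qquad\zeta_\rho(\lambda)=\frac1\pi\arg a_\rho(\lambda+i0),\qquad\Phi(\rho)=\int V'\zeta_\rho\,d\lambda.$$
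The function $\zeta_\rho$ is Krein's spectral shift. It takes values in $[0,1]$, has compact support, and satisfies $\log a_\rho(z)=\int\zeta_\rho(\lambda)(\lambda-z)^{-1}d\lambda$. Hence $\Phi$ is weakly continuous on measures with bounded mass and a common compact support. If $\rho$ is the spectral measure $f\mapsto y^\top f(T)y$, then $a_\rho(z)=\det(T+yy^\top-z)/\det(T-z)$, and therefore $\Phi(\rho)=\Delta_T(y)$.

**Lemma 2 (Link between $V$ and $\delta$).** *Let $d\rho_0=c\,\delta\,d\mu$. Then*
$$\Phi(\rho_0)=c\int\log\delta\,d\mu-c(\ell-1),\qquad\Phi(\rho_0+\eta\beta)=\Phi(\rho_0)+\eta\int\frac{d\beta}{\delta}+o(\eta)\quad(\eta\downarrow0),$$
*uniformly over measures $\beta$ with bounded mass and support in a fixed compact subset of $(0,\infty)$.*

*Proof.* The function $a_0=1/(zg)$ is bounded and holomorphic in the upper half-plane. It tends to $1$ at infinity and has boundary imaginary part $\pi c\delta f_\mu$. Hence $a_0=a_{\rho_0}$. Antisymmetry of the Hilbert transform gives
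$$\int\zeta_\rho(\lambda)\,\mathrm{p.v.}\!\int\frac{\mu(ds)}{\lambda-s}\,d\lambda=\int\log|a_\rho|\,d\mu.\tag{5}$$
Thus $\Phi(\rho_0)=(1-c)\log a_0(0)+2c\int\log|a_0|\,d\mu$. The first claim follows from $a_0(0)=1/(1-c)$, from $|a_0|^2=\delta/\lambda$, and from the Wishart log-determinant formula $\int\log\lambda\,d\mu=\ell-1-\frac{1-c}{c}\log(1-c)$.

Next, put $b=a_\beta-1$ and $L=\log(a_0+\eta b)-\log a_0$. On $(0,\infty)$ we have $a_0/\delta=\bar g$ and $\operatorname{Im}(\bar gL)=\operatorname{Re}g\operatorname{Im}L+\pi cf_\mu\operatorname{Re}L$. By (5),
$$\Phi(\rho_0+\eta\beta)-\Phi(\rho_0)=\eta\int\frac{d\beta_\eta}{\delta},\qquad d\beta_\eta=\frac{\operatorname{Im}(a_0L)}{\pi\eta}\,d\lambda.$$
The signed measures $\beta_\eta$ are supported in a fixed compact subset of $(0,\infty)$. As $a_0L$ lies in the Hardy space $H^2$, their Cauchy transforms are $a_0L/\eta$, which converge to $b$. It suffices to bound their total variations.

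Let $u=\eta b/a_0$. Where $|u|\le\frac12$, we have $a_0L=\eta b+O(|\eta b|^2)$. Where $|u|>\frac12$, we use $|\operatorname{Im}L|\le\pi$ and $|1+u|\ge\operatorname{Im}a_0/|a_0|$ to obtain $|\operatorname{Im}(a_0L)|\le C(1+\log(1+|u|))$. Almost everywhere, therefore,
$$|\operatorname{Im}(a_0L)|\le\eta\operatorname{Im}b+C\min\{|\eta b|^2,|\eta b|^{1/2}\}.$$
The weak-type inequality $|\{|b|>t\}|\le C/t$ shows that the right side has integral $O(\eta)$. Thus $\beta_\eta\to\beta$ weakly. The same argument applies if $\beta$ varies with $\eta$ and converges weakly, which gives uniformity. ∎

## B. Proofs of Propositions 1 and 2

The function $F_\nu$ is concave, and its gradient is the posterior mean of $\Sigma^{-1}$. As a symmetric concave function of the eigenvalues, it has bounded partial derivatives $\partial_iF_\nu(y)$ that are non-increasing in $i$ when $y$ is ordered.

**Proof of Proposition 1.** *Step 1: Moving finitely many eigenvalues.* Let $\mathcal I=[1/(2K),2K]$ and $\lambda=\lambda(S)$. For fixed $m$, let $B_m$ be the supremum of $G_\Lambda(\lambda)-G_\nu(y)$ over all $y\in\mathcal I^p$ that differ from $\lambda$ in at most $m$ entries. We claim that
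$$\mathbb E_\Lambda\big[e^{nB_m/2}\mathbf 1_{\Omega_K}\big]\le e^{o(n)}.\tag{6}$$
Under $\nu$, the randomly ordered eigenvalues have density
$$f_\nu(\lambda)=C_n\,e^{-nF_\nu(\lambda)/2}\prod_i\lambda_i^{(n-p-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|,$$
where $C_n$ does not depend on $\nu$. For an index set $\mathcal J$ of size $m$, define
$$e_{\mathcal J}=\frac1{f_\Lambda(\lambda)}\int f_\nu(\lambda_{\mathcal J^c},z)\,dz.$$
Then $\mathbb E_\Lambda[e_{\mathcal J}\mathbf 1_{\Omega_K}]\le|\mathcal I|^m$.

Let $y$ agree with $\lambda$ outside $\mathcal J$. Restrict the integral to $\prod_{j\in\mathcal J}[y_j,y_j+\eta]$ and apply Jensen's inequality. On $\Omega_K$ this gives
$$\frac2n\log e_{\mathcal J}\ge F_\Lambda(\lambda)-F_\nu(y)+\sum_{j\in\mathcal J}\Big(\frac1\eta\int_{y_j}^{y_j+\eta}V_{\mathcal J}(s)\,ds-V_{\mathcal J}(\lambda_j)\Big)-C\eta-o(1),$$
where
$$V_{\mathcal J}(s)=\frac{n-p-1}{n}\log s+\frac2n\sum_{i\notin\mathcal J}\log|s-\lambda_i|.$$
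The volume of the cube and the pairs within $\mathcal J$ are absorbed in the $o(1)$ term.

The averages of $V_{\mathcal J}$ converge uniformly to those of $V$, because the averaged logarithm is continuous. Truncating the logarithm from below and using that $f_\mu$ is bounded shows that $V_{\mathcal J}\le V+o(1)$ uniformly on $\mathcal I$. Hence
$$B_m\le\frac2n\log\sum_{\mathcal J}e_{\mathcal J}+C\eta+o(1).$$
There are at most $p^m$ index sets, and $\eta$ is arbitrary. This proves (6).

*Step 2: The gradient.* Take $\nu=\Lambda$, $m=1$ and $K$ large. By concavity, for small $h$ of either sign,
$$h\,\partial_iF_\Lambda(\lambda)\ge F_\Lambda(\lambda+he_i)-F_\Lambda(\lambda)\ge V(\lambda_i+h)-V(\lambda_i)-B_1.$$
By (6), $B_1$ is w.e.p. smaller than any positive constant. As $V'$ is continuous, for every $\varepsilon>0$,
$$\max_i|\partial_iF_\Lambda(\lambda)-V'(\lambda_i)|\le\varepsilon\quad\text{w.e.p.}\tag{7}$$
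Thus $V'$ is non-increasing on $\operatorname{supp}\mu$. Outside the support, direct differentiation gives $V''<0$. By continuity of $V'$, the function $V$ is concave.

*Step 3: Reduction to finitely many moves.* Let $y\in\mathcal N_K(S)$, and fix a small $\eta>0$. Almost every point lies in at most $2K$ of the intervals between $\lambda_i$ and $y_i$. Hence only $O(1/\eta)$ displacements $y_i-\lambda_i$ exceed $\eta$ in absolute value.

We construct $y'$ from $\lambda$ as follows. Keep the large displacements, and divide $[1/K,K]$ into cells of length $\eta$. The small displacements that start in one cell have total absolute value $O(\eta)$. Replace them by moving one of the eigenvalues concerned by their sum. Then $y'\in\mathcal I^p$ differs from $\lambda$ in $m=O(1/\eta)$ entries.

Put $\Psi_y(s)=\sum_i\min\{y_i,s\}$. The function $\min\{\cdot,s\}$ is affine on either side of $s$. Thus only the $O(1)$ cells within distance $O(\eta)$ of $s$ contribute to $\Psi_y(s)-\Psi_{y'}(s)$, and this difference is $O(\eta)$. The sum of the $j$ smallest entries of $y$ equals $\max_s\{\Psi_y(s)-(p-j)s\}$. Hence all ordered partial sums of $y$ and $y'$ differ by $O(\eta)$.

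Both $F_\nu$ and $\sum_iV(y_i)$ are concave with bounded, monotonically ordered partial derivatives. Summation by parts gives $|G_\nu(y)-G_\nu(y')|=O(\eta)$. Therefore $A_K\le B_m+O(\eta)$, and the claim follows from (6). ∎

**Proof of Proposition 2.** Extend $\omega$ to a non-decreasing function on $(0,\infty)$. Choose $[a,b]\subset(0,\infty)$ containing the entries of $\Lambda$ and $\omega([1/(2K),K])$. Set $\sigma_j=a$ for $j\le0$ and $\sigma_j=b$ for $j>p$. For an ordered $y\in[1/K,K]^p$, let $y^\circ$ be $y$ rounded down to multiples of $n^{-1/2}$. Let $\Lambda(y)$ have the entries
$$\sigma_i'=\operatorname{median}\{\sigma_{i-K},\ \omega(y_i^\circ),\ \sigma_{i+K}\}.$$
There are $e^{O(\sqrt n\log n)}$ such matrices. Their uniform mixture is a prior $\nu$, and $F_\nu\le F_{\Lambda'}+o(1)$ for each component $\Lambda'$.

We have $\sigma_{i-K}\le\sigma_i'\le\sigma_{i+K}$. Repeated use of the converse of the rank-one interlacing theorem gives a symmetric $\Sigma'$ with spectrum $\Lambda'$ and $\operatorname{rank}(\Sigma'-\Lambda)\le2K$. We realize the sample eigenvalues $\lambda$ and $\lambda'$ under $\Lambda$ and $\Lambda'$ as the non-zero eigenvalues of $X^\top\Lambda X/n$ and $X^\top\Sigma'X/n$, using one $X$ for all components. Then $\lambda'_{i-2K}\le\lambda_i\le\lambda'_{i+2K}$.

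Apply Proposition 1 with $\Lambda'$ as the true spectrum and $\Lambda$ as the prior. It shows that $G_{\Lambda'}(\lambda')\le G_\Lambda(\lambda)+\varepsilon$ w.e.p. In addition, (4) and (7) hold for $(\Lambda',\lambda')$ w.e.p. These statements hold along every sequence of components, including the worst one. By a union bound, they hold for all components at once with probability tending to one. By a diagonal argument, we may let $\varepsilon\to0$ slowly and assume that (4) holds eventually for each rational pair $x<x'$.

On this event, let $y\in\mathcal N_K(S)$ and $\Lambda'=\Lambda(y)$. We claim that $\max_i|\lambda_i'-y_i|\to0$ uniformly in $y$. Otherwise $y_i\to u$ and $\lambda_i'\to u'\ne u$ along some sequence of vectors and indices. Both empirical distributions tend to $\mu$, so $\mu$ has no mass between $u$ and $u'$. Choose rationals $x_1<x_2<x_3$ between them.

- If $u<u'$, then $\lambda_{i-K}\le y_i<x_1$, and (4) gives $\sigma_{i-K}\le\omega(x_2)$. Also $\omega(y_i^\circ)\le\omega(x_2)$. Hence $\sigma_i'\le\omega(x_2)$, and (4) gives the contradiction $\lambda_i'\le x_3$.
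- If $u>u'$, then $\lambda_{i+K}\ge y_i>x_3$, and (4) gives $\sigma_{i+K}\ge\omega(x_2)$. Also $\omega(y_i^\circ)\ge\omega(x_2)$. Hence $\sigma_i'\ge\omega(x_2)$, and (4) gives the contradiction $\lambda_i'\ge x_1$.

If $i\mp K$ is out of range, then the bounds on $\sigma_{i\mp K}$ follow from the choice of $a$ and $b$. This proves the claim.

Interlacing also gives $\|\lambda'-y\|_1=O(1)$. Concavity, (7) and the continuity of $V'$ now yield
$$F_{\Lambda'}(y)-F_{\Lambda'}(\lambda')\le\sum_iV'(\lambda_i')(y_i-\lambda_i')+o(1)=\sum_i\big(V(y_i)-V(\lambda_i')\big)+o(1).$$
Therefore $G_\nu(y)\le G_{\Lambda'}(\lambda')+o(1)\le G_\Lambda(\lambda)+o(1)$. ∎

## C. Proofs of Propositions 3 and 4

We identify Gaussian laws with their densities. For regular $T$, define
$$q_T(Y)=\Big(\frac n{2\pi}\Big)^{pk/2}e^{-pk\ell/2-n\Delta_T(Y)/2},$$
$$\mathcal K_T(Q)=\frac1n\mathbb E_Q\log\frac{Q(Y)}{q_T(Y)}=\frac12\mathbb E_Q\Delta_T(Y)-\frac1{2n}\log\det(nC_Q)+\frac{pk}{2n}(\ell-1).$$
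If $\mathbb E_Q\|Y\|_F^2$ is bounded and $\|C_Q\|\to0$, then $\frac1n\log(Q/q_T)$ concentrates around $\mathcal K_T(Q)$ under $Q$. This follows from (A4) and the concentration of chi-squared variables.

Let $N_{\Sigma,\kappa}$ be the law of $\kappa\Sigma W+\Sigma^{1/2}X/\sqrt n$. If $M$ is dominated at $T$, then for bounded $Y$,
$$\int N_{\Sigma,0}(Y)\,M(d\Sigma)\le e^{o(n)}q_T(Y),\tag{8}$$
with equality where $M$ is exact. Below, $o(\kappa^2)$ refers to $\kappa\downarrow0$ uniformly in $n$, while $o(1)$ refers to $n\to\infty$ at fixed $\kappa$.

**Lemma 3 (Entropy cost).** *Let $T$ and $S$ be regular, and let $W$ be bounded.*

*(a) We have $\mathcal K_T(N_{\delta(T),\kappa})=\frac{\kappa^2}2R(W,\delta(T))+o(\kappa^2)+o(1)$.*

*(b) The moments $\mathbb E_Q\|Y\|_F^2$ are bounded over all $Q\in\mathcal Q$ with $D(Q)\le r$ and all large $n$.*

*(c) Put $\Sigma_Q=\mathbb E_Q\,\delta(S+YY^\top)$. Uniformly over $Q\in\mathcal Q$ with bounded $\mathbb E_Q\|Y\|_F^2$, we have $\|\widehat\Sigma_Q-\Sigma_Q\|\to0$ and*
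$$D(Q)=\mathcal K_S(Q)-\tfrac12\operatorname{Tr}[Z_Q^\top\Sigma_Q^{-1}Z_Q]+o(1).$$

*Proof.* (a) Add the columns $y_j$ of $Y$ one at a time. Put $T_j=T+\sum_{l<j}y_ly_l^\top$ and $v_j=\delta(T)w_j$, where $w_j$ is the $j$-th column of $W$. By (A4), the spectral measure of $y_j$ for $T_j$ is asymptotically $\rho_0+\kappa^2\beta_j$, where $\beta_j$ is that of $v_j$. Lemma 2 gives
$$\Delta_{T_j}(y_j)=\Phi(\rho_0)+\kappa^2v_j^\top\delta(T_j)^{-1}v_j+o(\kappa^2)+o(1)$$
in probability. By (A4), the quadratic form tends to $w_j^\top\delta(T)w_j$ as $n\to\infty$ and then $\kappa\to0$. The value of $\Phi(\rho_0)$ cancels the other terms of $\mathcal K_T$.

(b) Let $\Gamma=\mathbb E_Q[Y^\top Y]$. Lemma 1 gives $\widehat\Sigma_Q\succeq Z_QZ_Q^\top/C$, so the last term of $D(Q)$ is bounded. Since $\widehat V'-1/\lambda$ is integrable at infinity, interlacing gives
$$\operatorname{Tr}\widehat V(S+YY^\top)-\operatorname{Tr}\widehat V(S)\ge\log\det(I+Y^\top Y)-C.$$
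By Gaussian concentration, $I+Y^\top Y\succeq(I+\Gamma)/2$ with probability tending to one, uniformly in $Q$. Fischer's inequality over the rows of $Y$ and the concavity of $\log\det$ give $\log\det C_Q\le p\log\det(\Gamma/p)$. Hence
$$2D(Q)\ge(1-c-o(1))\log\det(I+\Gamma)-C,$$
which proves (b).

(c) Lemma 1 gives the first claim, and also $J(Q)-J(Q_0)=\mathcal K_S(Q)-\mathcal K_S(N_{\delta(S),0})+o(1)$. Now apply (a) with $\kappa=0$. ∎

We next approximate the laws $N_{\Sigma,\kappa}$ by a family of subexponential size. Let $\bar T$ be $T$ with its eigenvalues rounded up to multiples of $n^{-1/4}$. In each of the $O(n^{1/4})$ eigenspaces of $\bar T$, take the subspace orthogonal to the columns of $W$. Call this subspace a *block* if its dimension $d_b$ is at least $\sqrt n$, and let $P_b$ be the projection onto it. The projection $P_0=I-\sum_bP_b$ has rank $O(n^{3/4})$, commutes with $\bar T$, and satisfies $P_0W=W$.

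Put $\Gamma_b=\mathbb E_{N_{\Sigma,\kappa}}[Y^\top P_bY]\succeq d_bI/(Cn)$. Fix an orthonormal basis adapted to the projections. Let $Q_{\Sigma,\kappa}$ be the Gaussian law with mean $\kappa P_0\Sigma W$ and independent rows in this basis. Rows in the range of $P_0$ have covariance $I/n$, and rows in block $b$ have covariance $\Gamma_b/d_b$. We round the entries of the mean and of each $\Gamma_b$ to multiples of $1/n$. For fixed $\kappa$ and large $n$, these laws belong to $\mathcal Q$. As $\Sigma$ varies over the support of $M$, there are only $e^{O(n^{3/4}\log n)}$ of them.

**Lemma 4 (Counting bound).** *Let $M$ be dominated at $T$, and fix $\kappa$. Uniformly over $\Sigma$ in the support of $M$, the means of $\Delta_T(Y)$ and of $R(W,\delta(T+YY^\top))$ under $N_{\Sigma,\kappa}$ and under $Q_{\Sigma,\kappa}$ differ by $o(1)$. Moreover, for every $s$,*
$$M\Big[\mathcal K_T(Q_{\Sigma,\kappa})-\frac{\kappa^2}2R(W,\Sigma)\ge s\Big]\le e^{-ns+o(n)}.$$

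*Proof.* Write $Q=Q_{\Sigma,\kappa}$. Under either law, with probability tending to one,
$$\|P_0Y-Z_Q\|_F\to0,\qquad\max_b\big\|\Gamma_b^{-1/2}Y^\top P_bY\,\Gamma_b^{-1/2}-I\big\|\to0.\tag{9}$$
Indeed, for $e\in\mathbb R^k$, the norm $\|P_bYe\|$ has Gaussian tails with relative fluctuations $O(d_b^{-1/2})$.

Consider the orthogonal maps that preserve each block and fix the range of $P_0$. They commute with $\bar T$ and fix $W$. By (9) and $\sum_b\operatorname{Tr}\Gamma_b=O(1)$, samples from the two laws agree up to such a map and an error $o(1)$ in Frobenius norm. By (A4), the two statistics therefore concentrate around the same values under both laws. By (9), so does $\frac1n\log Q(Y)$.

Fix $\varepsilon>0$ and a large $C$, and set
$$\mathcal A_Q=\Big\{Y:\ \|Y\|_F\le C,\ \ \tfrac1n\log\tfrac{Q(Y)}{q_T(Y)}\ge\mathcal K_T(Q)-\varepsilon\Big\}.$$
We have just shown that $N_{\Sigma,\kappa}(\mathcal A_Q)\to1$. Let $t=R(W,\Sigma)$. Under $N_{\Sigma,\kappa}$,
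$$\frac1n\log\frac{N_{\Sigma,\kappa}(Y)}{N_{\Sigma,0}(Y)}=\kappa\operatorname{Tr}[W^\top Y]-\frac{\kappa^2t}2=\frac{\kappa^2t}2+o(1)$$
in probability. Hence $N_{\Sigma,0}(\mathcal A_Q)\ge e^{-n\kappa^2t/2-o(n)}$ whenever $Q_{\Sigma,\kappa}=Q$. On the other hand, (8) gives
$$\int N_{\Sigma,0}(\mathcal A_Q)\,M(d\Sigma)\le e^{-n(\mathcal K_T(Q)-\varepsilon)+o(n)}.$$
The part of the event in the lemma on which $Q_{\Sigma,\kappa}=Q$ thus has mass at most $e^{-n(s-\varepsilon)+o(n)}$. Sum over the $e^{o(n)}$ possible laws $Q$, and let $\varepsilon\downarrow0$. ∎

**Lemma 5 (Typical risk).** *Let $M$ be dominated at $T$, let $W$ be bounded, and put $t_0=R(W,\delta(T))$. Fix $\varepsilon>0$.*

*(a) There is $\gamma>0$ such that $M[R(W,\Sigma)\ge t_0+\varepsilon]\le e^{-\gamma n}$ for large $n$.*

*(b) If $M$ is $(k,C_1)$-exact with $C_1=1+(kc\int\delta\,d\mu)^{1/2}$, then $M[R(W,\Sigma)>t_0-\varepsilon]\ge e^{-o(n)}$.*

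*Proof.* (a) By a union bound over the columns and by scaling, we may assume that $k=1$ and that $W=w$ is a unit vector. Put $v=\Sigma w$, $t=w^\top v$ and $Q=Q_{\Sigma,\kappa}$.

By Definition 2(a), the spectral measure of $Y\sim N_{\Sigma,\kappa}$ is asymptotically $\rho_0+\kappa^2\beta$, where $\beta$ is that of $v$. Lemmas 2 and 4 give
$$\mathbb E_Q\Delta_T(Y)=\Phi(\rho_0)+\kappa^2v^\top\delta(\bar T)^{-1}v+o(\kappa^2)+o(1).$$
Let $\delta_b$ be the value of $\delta(\bar T)$ on block $b$. Up to rounding, $\Gamma_b=\operatorname{Tr}[P_b\Sigma]/n+\kappa^2\|P_bv\|^2$. The inequality $\log x\le\log\delta_b+x/\delta_b-1$ and Definition 2(a) with $f=1/\delta$ yield
$$\frac1n\log\det(nC_Q)=\sum_b\frac{d_b}n\log\frac{n\Gamma_b}{d_b}\le c\int\log\delta\,d\mu+\kappa^2v^\top(I-P_0)\delta(\bar T)^{-1}v+o(1).$$
Since $P_0w=w$, the Cauchy–Schwarz inequality now gives
$$2\mathcal K_T(Q)\ge\kappa^2v^\top P_0\,\delta(\bar T)^{-1}v-o(\kappa^2)-o(1)\ge\kappa^2\frac{t^2}{t_0}-o(\kappa^2)-o(1).$$
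If $t\ge t_0+\varepsilon$, then $t^2/t_0\ge t+\varepsilon$. For a small fixed $\kappa$, we get $\mathcal K_T(Q)-\kappa^2t/2\ge\kappa^2\varepsilon/4$, and Lemma 4 applies.

(b) The total mass of $M$ is $e^{o(n)}$, so we may assume $t_0>\varepsilon$. Under $N_{\delta(T),\kappa}$ with small $\kappa$, we have $\|Y\|_F\le C_1$ and $\operatorname{Tr}[W^\top Y]\ge\kappa t_0-o(1)$ with probability tending to one. Equality in (8) and Lemma 3(a) give
$$\int N_{\Sigma,0}\big[\operatorname{Tr}[W^\top Y]\ge\kappa t_0-o(1)\big]\,M(d\Sigma)\ge e^{-n(\kappa^2t_0/2+o(\kappa^2)+o(1))}.$$
By the Gaussian tail bound, matrices with $R(W,\Sigma)\le t_0-\varepsilon$ contribute at most $e^{-n\kappa^2(t_0+\varepsilon)/2+o(n)}$. For small $\kappa$ this is negligible. Hence $M[R(W,\Sigma)>t_0-\varepsilon]\ge e^{-C\kappa^2n}$ for large $n$, and $\kappa$ is arbitrarily small. ∎

**Proof of Proposition 3.** Let $\Sigma$ lie in the support of $M$, with $t=R(W,\Sigma)>U_r(W)+2\varepsilon$. Define
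$$\theta(\kappa)=\mathbb E_{N_{\Sigma,\kappa}}R\big(W,\delta(S+YY^\top)\big).$$
By (A4), these functions are equicontinuous on bounded intervals. Since $D(Q_0)=0$, (A4) also gives
$$\theta(0)=R(W,\delta(S))+o(1)\le U_r(W)+o(1)\le t-2\varepsilon+o(1).$$
From $\delta(\lambda)\ge\lambda/C$ we obtain $\theta(\kappa)\ge\kappa^2\|W^\top\Sigma W\|_F^2/C\ge\kappa^2t^2/(Ck)$. As $t>2\varepsilon$, the function $\theta$ exceeds $t$ at a point that depends only on $\varepsilon$ and the constants.

Hence there is a finite set of positive numbers, independent of $n,r,W$ and $\Sigma$, that contains some $\kappa$ with
$$t-\tfrac32\varepsilon<\theta(\kappa)\le t-\varepsilon.$$
Let $Q=Q_{\Sigma,\kappa}$. By Lemmas 3(c) and 4, $R(W,\widehat\Sigma_Q)=\theta(\kappa)+o(1)>U_r(W)$. The definition of $U_r$ thus forces $D(Q)>r$. Moreover,
$$\operatorname{Tr}[Z_Q^\top\Sigma_Q^{-1}Z_Q]\ge2\kappa\operatorname{Tr}[W^\top Z_Q]-\kappa^2R(W,\Sigma_Q)\ge\kappa^2(t+\varepsilon)-o(1).$$
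By Lemma 3(c),
$$\mathcal K_S(Q)-\frac{\kappa^2t}2\ge r+\frac{\kappa^2\varepsilon}2-o(1).$$
Apply Lemma 4 to each of the finitely many values of $\kappa$. The claim follows with $\gamma=\varepsilon\min\kappa^2/4$. ∎

**Proof of Proposition 4.** Choose $Q\in\mathcal Q$ with $D(Q)\le r'$ and $R(W,\Sigma_Q)\ge U_{r'}(W)-o(1)$. By Lemma 3(b), $\mathbb E_Q\|Y\|_F^2$ is bounded by a constant that does not depend on $M$. The matrix $W'=\Sigma_Q^{-1}Z_Q$ is bounded. Put
$$z=\operatorname{Tr}[Z_Q^\top\Sigma_Q^{-1}Z_Q]=R(W',\Sigma_Q).$$
By concentration, there is a set $\mathcal A$ with $Q(\mathcal A)\to1$ on which $\|Y\|_F\le C_2$ and on which each of
$$\tfrac1n\log\tfrac{Q(Y)}{q_S(Y)},\qquad\operatorname{Tr}[W'^\top Y],\qquad R(W,\delta(S+YY^\top)),\qquad R(W',\delta(S+YY^\top))$$
is within $o(1)$ of its mean. Set $C_0=C_1+C_2$.

For $Y\in\mathcal A$, consider
$$M_Y(d\Sigma)=e^{n\Delta_S(Y)/2-n\operatorname{Tr}[Y^\top\Sigma^{-1}Y]/2}\,M(d\Sigma).$$
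We have $\Delta_S([Y,Y'])=\Delta_S(Y)+\Delta_{S+YY^\top}(Y')$. Together with (A4), this shows that $M_Y$ is dominated at $S+YY^\top$ and $(k,C_1)$-exact. Apply Lemma 5(b) to $W$ and Lemma 5(a) to $W'$. For every $\eta>0$, the event
$$E=\big\{\Sigma:\ R(W,\Sigma)>U_{r'}(W)-\eta,\ \ R(W',\Sigma)\le z+\eta\big\}$$
then satisfies $M_Y(E)\ge e^{-o(n)}$ uniformly on $\mathcal A$. By Fubini's theorem,
$$\int_EN_{\Sigma,0}(\mathcal A)\,M(d\Sigma)=e^{o(n)}\int_{\mathcal A}q_S(Y)M_Y(E)\,dY\ge e^{-n\mathcal K_S(Q)-o(n)}.$$
For $\Sigma\in E$, Markov's inequality applied to $e^{n\operatorname{Tr}[W'^\top Y]}$ gives
$$N_{\Sigma,0}(\mathcal A)\le e^{-nz+nR(W',\Sigma)/2+o(n)}\le e^{-n(z-\eta)/2+o(n)}.$$
Combining these bounds with Lemma 3(c), we find
$$M(E)\ge e^{-n(\mathcal K_S(Q)-z/2+\eta/2)-o(n)}\ge e^{-n(r'+\eta/2)-o(n)}.$$
As $\eta\in(0,\varepsilon)$ is arbitrary, the claim follows. ∎

## D. Proofs of Sections 3.3 and 4

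**Proof of Proposition 5.** (i) The first claim follows from Lemma 3(b), Lemma 3(c) and the Frobenius estimate in (A4). The objective of (1) is linear in $\Sigma$, so $\mathcal B_r$ may be replaced by its closed convex hull, which is compact. As in [19], the minimax theorem shows that the solution is the element of this hull with the smallest Frobenius norm.

(ii) Since $D(Q_0)=0$, we have $U_r(W)\ge R(W,\delta(S))-o(1)$. For the converse, use the exact measure $M$ from the proof of Theorem 1(ii), constructed for the rate $1$. Let $\gamma$ be the constant of Lemma 5(a) for $\varepsilon/2$, and let $r<\min\{1,\gamma\}$. If $U_r(W)>R(W,\delta(S))+\varepsilon$ along a sequence of decisions, then Proposition 4 contradicts Lemma 5(a).

(iii) A computation in the eigenbasis of $\Sigma_0$ shows that
$$\frac1p\|S\Sigma_0-\Sigma_0S\|_F^2\to c\iint\sigma\sigma'(\sigma-\sigma')^2H(d\sigma)H(d\sigma')>0$$
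in probability. The left side is at most $4\|S\|^2\|\Sigma_0-\delta(S)\|_F^2/p$. Now use (i). ∎

**Proof of Theorem 2.** Every pair $(H,c)$ arises from a spectrum, so $\widehat V$ is concave by Proposition 1. As long as $S-sB\succ0$, put
$$\varphi(s)=\operatorname{Tr}\widehat V(S)-\operatorname{Tr}\widehat V(S-sB),\qquad b(s)=\tfrac12\big(s\varphi'(s)-\varphi(s)\big).$$
Then $\varphi$ is convex, $\varphi'(s)=\operatorname{Tr}[B\Sigma_s^{-1}]$, and $b(s)=D^\star(\Sigma_s,S)$. The function $b$ is continuous and non-decreasing for $s\ge0$, and $b(0)=0$.

With $\lambda_i=\lambda_i(S)$ and $y_i=\lambda_i(S-sB)$, von Neumann's trace inequality gives
$$2b(s)\ge\sum_i\big[\widehat V(y_i)+\widehat V'(y_i)(\lambda_i-y_i)-\widehat V(\lambda_i)\big].$$
Each term is non-negative. For regular $S$, it tends to infinity as $y_i\to0$ or $y_i\to\infty$, uniformly in $n$. Hence $b(s^\star)=r$ has a bounded solution for which $S-s^\star B$ is regular. The Fenchel–Young inequality gives
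$$s\operatorname{Tr}[B\Sigma^{-1}]\le2D^\star(\Sigma,S)+\varphi(s),$$
with equality at $\Sigma_s$. The worst-case risk is therefore $\varphi'(s^\star)$, and it is attained at $\Sigma_{s^\star}$.

For large $K$, the spectrum of $S-sB$ lies in $\mathcal N_K(S)$ for all $s$ in a fixed neighborhood of $[0,s^\star]$. By Lemma 1 and the computation in (3), the measure $M$ from the proof of Theorem 1(i) satisfies
$$\int e^{ns\operatorname{Tr}[B\Sigma^{-1}]/2}M(d\Sigma)\le e^{n\varphi(s)/2+o(n)}.\tag{10}$$
Markov's inequality at $s^\star$ gives $M[\operatorname{Tr}[B\Sigma^{-1}]>\varphi'(s^\star)]\le e^{-nr+o(n)}$. Reliability follows as in Theorem 1(i).

For the posterior under the least favorable prior, (10) is an equality. Fix $\varepsilon>0$. The functions $\varphi'$ are equicontinuous, so there is $\tau>0$ such that they vary by at most $\varepsilon$ on intervals of length $\tau$. Let $s\ge0$ be the smallest point with $\varphi'(s)\ge\varphi'(s^\star)-2\varepsilon$. Either $s=0$ and $b(s)=0$, or
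$$b(s)=r-\frac12\int_s^{s^\star}u\,d\varphi'(u)\le r-\frac{\tau\varepsilon}2.$$
Tilt $M$ by the integrand in (10). Equality in (10) near $s$ and the equicontinuity of $\varphi'$ imply that $\operatorname{Tr}[B\Sigma^{-1}]$ concentrates at $\varphi'(s)$ under the tilted law. Undoing the tilt gives
$$M\big[\operatorname{Tr}[B\Sigma^{-1}]>\varphi'(s^\star)-3\varepsilon\big]\ge e^{-nb(s)-o(n)}.$$
Since $b(s)$ is smaller than $r$ by a fixed amount, the last step in the proof of Theorem 1(ii) applies without change. ∎
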